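\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\alt}{alt}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Agr}{\mathrm{Agr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\title{\bf A sharp discrete waist inequality, and\\
the optimal odd rules in NICD with nested erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bits of a uniform $x\in\{-1,1\}^n$ are revealed in random order. Player $j$ sees the first $j$ of them, but not their order, and outputs a vector in $\R^d$ by an odd rule. The players agree if their outputs lie in a common open half-space; for $d=1$ they must output the same sign. We solve this many-player form of \emph{Non-Interactive Correlation Distillation (NICD) with erasures} for all $1\le d<n$. The best agreement probability is $\Pr[\beta_2+\dots+\beta_n<d]$, where the $\beta_j$ are independent Bernoulli variables with means $1/(2j)$. Every generic linear rule attains it (for $d=1$, every tie-free weighted majority), and we determine all cases of equality.

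The main step is a sharp waist inequality for every arrangement of linear hyperplanes: the zeros of a continuous odd map $S^{n-1}\to\R^d$ meet at least as many closed chambers as the zeros of a generic linear map. As a consequence, the absorption probability of Kabluchko, Vysotsky and Zaporozhets for random walks is a lower bound for all odd permutation-invariant statistics of symmetric i.i.d.\ data. The method also gives sharp counting forms of the lemmas of Ky Fan and Sperner on barycentric subdivisions. We do not settle the two-player erasure problem for $p<1/2$.
\end{abstract}

\section*{A short preface}
Ivanisvili and Xie \cite{IX} exhibited a weighted majority on five bits that beats $\Maj_5$ in NICD with erasures at $p=0.4$. They computed the values of both functions as polynomials in $p$. At $p=1/2$ the two polynomials are equal to $1/2$, which is the largest possible value by a theorem of O'Donnell and Wright \cite{OW}.

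We show that this tie is the smallest case of a general optimality theorem. The theorem holds exactly, for any number of bits, any number of players with equally spaced erasure parameters, and outputs of any dimension. It needs no assumption on influences, and the reason behind it is topological.

\section{Problem statement}
A \emph{view} is a vector $y\in\{-1,0,1\}^n$, whose zeros mark the erased coordinates. We write $y\prec y'$ if $y'$ is obtained from $y$ by replacing one or more zeros with signs. A \emph{rule} is a map $G:\{-1,0,1\}^n\to\R^d$. All our rules are \emph{odd}, that is, $G(-y)=-G(y)$. This excludes constant outputs, and it forces $G(0)=0$.

\paragraph{Nested erasure model.}
Let $x$ be uniform on $\{-1,1\}^n$. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $x$. Put
\[
z(t)_i=x_i\,\mathbf 1[U_i\le t],\qquad 0\le t\le 1 .
\]
For fixed $t$ this is the erasure channel of Yang \cite{Yang}, in which each bit survives with probability $t$. As $t$ grows, $z(t)$ runs through a chain
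\[
0\prec z^{(1)}\prec z^{(2)}\prec\dots\prec z^{(n)}=x,
\]
which is uniform among the $2^nn!$ maximal chains of views.

\paragraph{Objective.}
Vectors $v_1,\dots,v_k\in\R^d$ \emph{agree} if some $\theta\in\R^d$ has $\langle\theta,v_j\rangle>0$ for all $j$. By the separation theorem, this happens exactly when $0\notin\conv\{v_1,\dots,v_k\}$. We want to maximize
\[
\Agr(G):=\Pr\big[G(z^{(1)}),\dots,G(z^{(n)})\text{ agree}\big].
\]
The view $z^{(j)}$ determines $j$, so a single map $G$ allows each player a separate rule.

\paragraph{Linear rules.}
A linear map $L:\R^n\to\R^d$ is \emph{generic} if $Ly_1,\dots,Ly_r$ are linearly independent whenever $r\le d$ and $y_1,\dots,y_r$ are nonzero views with disjoint supports. Almost every $L$ is generic. For $d=1$, the sign of a generic $L$ is a weighted majority without ties.

\paragraph{The two-player question.}
The problem in \cite{OW,IX} is to maximize $\Phi_p(f):=\E|f(z(p))|$ over unbiased Boolean functions $f$, extended multilinearly. Kamath, Kumar and Manurangsi \cite{KKM} conjecture that $\Phi_p(f)\le\frac2\pi\arcsin\sqrt p$ for $p<1/2$. We do not prove this conjecture. Our results meet the two-player problem at $p=1/2$; see Remark~\ref{rem:OW}.

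\section{Linear rules are optimal in every dimension}
Let $\beta_1,\beta_2,\dots$ be independent $\{0,1\}$-valued variables with $\E\beta_j=1/(2j)$, and set
\[
q_{n,d}:=\Pr[\beta_2+\dots+\beta_n<d].
\]
For example, $q_{n,1}=2\binom{2n}{n}4^{-n}$, and $q_{n,d}=1$ when $d\ge n$.

\begin{theorem}\label{thm:main}
Let $1\le d<n$. Every odd rule $G:\{-1,0,1\}^n\to\R^d$ satisfies
\[
\Agr(G)\le q_{n,d}.
\]
Equality holds if and only if $G$ has the following property.
\begin{itemize}
\item[$(*)$] Take any $d+1$ nonzero views with disjoint supports. Among the $2^{d+1}(d+1)!$ ways to sign and order them, exactly two have partial sums $s_1,\dots,s_{d+1}$ with $0\in\conv\{G(s_1),\dots,G(s_{d+1})\}$.
\end{itemize}
Every generic linear rule has property $(*)$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:erasures} for the inequality and Appendix~A for the cases of equality.
\end{proof}

The sum $\beta_2+\dots+\beta_n$ has mean and variance $\frac12\ln n+O(1)$. Fix $\eta>0$ and let $n\to\infty$. By Chebyshev's inequality, every odd rule fails with probability $1-o(1)$ if $d\le(\frac12-\eta)\ln n$. Generic linear rules succeed with probability $1-o(1)$ if $d\ge(\frac12+\eta)\ln n$.

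The next three theorems are also proved in Section~\ref{sec:erasures}. The first treats players with prescribed erasure parameters.

\begin{theorem}\label{thm:rates}
Let $n,k,d\ge1$ and $0<p\le 1/k$. Among odd rules $G_1,\dots,G_k$ with values in $\R^d$, the probability that
\[
G_1(z(p)),\ G_2(z(2p)),\ \dots,\ G_k(z(kp))
\]
agree is maximized by $G_1=\dots=G_k=L$, for any generic linear $L$. The maximum equals $\E\big[q_{|I|,d}\,\mathbf 1[1\in I]\big]$, where $I=\{j\in[k]:z(jp)\ne z((j-1)p)\}$. It tends to $q_{k,d}$ as $n\to\infty$.
\end{theorem}

The data need not be bits.

\begin{theorem}\label{thm:stat}
Let $\xi_1,\dots,\xi_n$ be random vectors in $\R^D$ whose joint law is unchanged by permuting them and by changing the sign of any one of them. Let $S_j:(\R^D)^j\to\R^d$ be measurable, odd, and invariant under permutations of its $j$ arguments. Then
\[
\Pr\big[0\in\conv\{S_1(\xi_1),\,S_2(\xi_1,\xi_2),\,\dots,\,S_n(\xi_1,\dots,\xi_n)\}\big]\ \ge\ 1-q_{n,d}.
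\]
Equality holds for the partial sums of symmetric i.i.d.\ vectors with a density in $\R^d$.
\end{theorem}

The outputs need not be vectors. For a finite set $\Lambda$ of nonzero integers, let $\alt\Lambda$ be the greatest length of a sequence in $\Lambda$ that has strictly increasing absolute values and alternating signs. For a nonzero view $y$, let $i(y)$ be the largest index with $y_i\neq0$.

\begin{theorem}\label{thm:labels}
Let $1\le d<n$, and let $\ell$ assign a label to each nonzero view. Put $\Lambda=\{\ell(z^{(1)}),\dots,\ell(z^{(n)})\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that the labels are nonzero integers, that $\ell(-y)=-\ell(y)$, and that $\ell(y)\ne-\ell(y')$ whenever $y\prec y'$. Then
\[
\Pr[\alt\Lambda\le d]\le q_{n,d}.
\]
Equality holds for $\ell(y)=y_{i(y)}\,i(y)$.
\item Suppose instead that $\ell(y)$ is always the index of a nonzero coordinate of $y$. Then
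\[
\Pr\big[|\Lambda|\le d\big]\le\Pr[\gamma_2+\dots+\gamma_n<d],
\]
where the $\gamma_j$ are independent Bernoulli variables with means $1/j$. Equality holds for $\ell(y)=i(y)$.
\end{enumerate}
\end{theorem}

When $d=n-1$, the two parts reduce to the lemmas of Ky Fan and Sperner for the barycentric subdivisions of the boundary of the cross-polytope and of the simplex. In (b), each player names an unerased coordinate. The theorem says that a fixed priority order, as in min-hashing \cite{Broder}, makes the number of different names stochastically smallest.

\section{A related (solved) problem: convex hulls of random walks}
For \emph{linear} rules the value $q_{n,d}$ is known. When $d=1$ it is Sparre Andersen's formula \cite{SA} for the probability that a symmetric random walk keeps its sign. For general $d$ it is the theorem of Kabluchko, Vysotsky and Zaporozhets \cite{KVZ}, which is the closest earlier work. They identify signed orderings with Weyl chambers, and they count the chambers met by a linear subspace using Zaslavsky's theorem \cite{Zas}. We use the same dictionary. What we add is that their value is extremal among all odd maps, together with a description of the extremizers.

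The continuous counterpart is the waist inequality for the sphere \cite{Gromov}. For odd maps, its volume form has a short proof \cite[Theorem~2.1]{AHK}: apply the Borsuk--Ulam theorem on each great $d$-sphere, and then use Crofton's formula. We borrow the first half of that argument. The second half needs a replacement, because one chamber can contain zeros from many subspheres and we may count it only once. Our replacement is a rank estimate for the operators of Bidigare, Hanlon and Rockmore \cite{BHR}.

Many-player NICD on paths and trees was studied for the binary symmetric channel in \cite{MORSS}. Grouping the coordinates into exchangeable blocks is a device used by Peres \cite{Peres}. A sharp count of non-monochromatic cells in Sperner colorings, for a different system of cells, is due to Mirzakhani and Vondr\'ak \cite{MV}.

\begin{remark}\label{rem:OW}
Take $d=1$, $k=2$ and $p=1/2$ in Theorem~\ref{thm:rates}. The maximum is $\frac34-2^{-n-1}$. Given an odd Boolean $f$, let $G_2=f$ and $G_1(y)=\sgn f(y)$, with ties at $y\ne0$ broken in any odd way. These rules agree with probability $\frac12(1-2^{-n}+\Phi_{1/2}(f))$. We recover the bound $\Phi_{1/2}(f)\le\frac12$ of \cite{OW} for odd $f$, with equality for every weighted majority.
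\end{remark}

\begin{remark}
For $d=1$ and $g=\sgn G$, property $(*)$ says that $g$ vanishes only at $0$, and that $g(y)=g(y')$ implies $g(y+y')=g(y)$ for disjointly supported views. Such a $g$ need not be a weighted majority. For $n=3$, take the majority of the visible bits and break ties cyclically:
\[
g(1,-1,0)=g(0,1,-1)=g(-1,0,1)=1 .
\]
Then $15$ of the $48$ chains are entirely positive, so $\Agr(g)=5/8=q_{3,1}$. The three displayed views sum to zero, so $g$ is not the sign of a linear form.
\end{remark}

\section{The zeros of an odd map meet at least as many chambers as a subspace}\label{sec:waist}
Let $\cA$ be a nonempty finite set of linear hyperplanes in $\R^n$, each given by a linear form. The signs of these forms at a point make up its sign vector. A \emph{face} is a nonempty set consisting of all points with a given sign vector. A \emph{chamber} is a face with no zero sign. A \emph{flat} is an intersection of members of $\cA$, and $\R^n$ itself counts as a flat. Every flat is a union of faces, and the linear span of a face is the smallest flat containing it. We write $F\le F'$ if $F$ lies in the closure of $F'$.

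The \emph{product} $FF'$ is the face containing $v+tv'$ for $v\in F$, $v'\in F'$ and small $t>0$. Its sign at a hyperplane is that of $F$ if this is nonzero, and that of $F'$ otherwise. Hence the product is associative, $F\le FF'$, and $FC$ is a chamber whenever $C$ is. Moreover, for every flat $X$,
\begin{equation}\label{eq:support}
FF'\subseteq X\iff F\subseteq X\text{ and }F'\subseteq X .
\end{equation}

The M\"obius function on flats is defined by $\mu(\R^n)=1$ and $\sum_{Y\supseteq X}\mu(Y)=0$ for $X\ne\R^n$. Put
\[
a_j(\cA):=\sum_{\dim X=j}|\mu(X)|,\qquad
N_d(\cA):=2\big(a_{d+1}(\cA)+a_{d+3}(\cA)+\cdots\big).
\]

\begin{lemma}[\cite{Zas}; see also \cite{Stanley}]\label{lem:std}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(-1)^{n-\dim X}\mu(X)>0$ for every flat $X$.
\item For every face $F$, the number of chambers $C\ge F$ is $\sum_{X\supseteq F}|\mu(X)|$.
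\item For $H\in\cA$, let $\cA^H=\{H\cap H':H'\in\cA,\ H'\ne H\}$, which is an arrangement in $H$. Then $a_j(\cA)=a_j(\cA\setminus\{H\})+a_j(\cA^H)$.
\end{enumerate}
\end{lemma}

Part (ii) is Zaslavsky's count of chambers, applied to the hyperplanes that contain $F$.

Now let $\cZ$ be a family of faces that is \emph{upward closed}: if $F\in\cZ$ and $F\le F'$, then $F'\in\cZ$. Let $\cC$ be the set of chambers in $\cZ$. For a flat $X$, let $\lambda(X)$ be the number of members of $\cZ$ contained in $X$.

Let $W$ be the real vector space with one basis vector $[C]$ for each chamber $C$. Define operators on $W$ by
\[
T_F[C]=[FC],\qquad J[C]=[-C],\qquad A=\sum_{F\in\cZ}T_F .
\]
Let $U$ be the span of $\{[C]:C\in\cC\}$. For $\varepsilon=\pm1$, put $W_\varepsilon=\{w\in W:Jw=\varepsilon w\}$ and $U_\varepsilon=U\cap W_\varepsilon$.

\begin{lemma}\label{lem:count}
For every upward closed family $\cZ$,
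\begin{equation}\label{eq:plain}
|\cC|\ \ge\sum_{X:\ \lambda(X)>0}|\mu(X)| .
\end{equation}
If also $\cZ=-\cZ$, then for each $\varepsilon=\pm1$,
\begin{equation}\label{eq:sym}
\frac{|\cC|}{2}\ \ge\ \dim(U_\varepsilon\cap\ker A)+\sum_{\substack{X:\ \lambda(X)>0\\ \sgn\mu(X)=\varepsilon}}|\mu(X)| .
\end{equation}
\end{lemma}

The spectrum of $A$ on $W$ was found in \cite{BHR}; see also \cite{Brown}. We derive it from traces, because we need to know how it splits between $W_1$ and $W_{-1}$. For the coordinate hyperplanes, \eqref{eq:plain} is the reverse Sauer inequality; see \cite{BR}.

\begin{proof}
We have $FC=C$ exactly when $C\ge F$. By Lemma~\ref{lem:std}(ii),
\[
\tr T_F=\sum_{X\supseteq F}|\mu(X)| .
\]
Next, $\tr(T_FJ)$ counts the chambers $C$ with $F(-C)=C$. If $F$ is a chamber, the only solution is $C=F$. Otherwise some hyperplane contains $F$. Then $F(-C)$ and $C$ lie on opposite sides of it, so there is no solution. By the definition of $\mu$,
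\[
\tr(T_FJ)=\sum_{X\supseteq F}\mu(X).
\]
Expand $A^s$ using $T_FT_{F'}=T_{FF'}$. By \eqref{eq:support}, exactly $\lambda(X)^s$ of the sequences $(F_1,\dots,F_s)\in\cZ^s$ have their product inside $X$. Therefore, for all $s\ge1$,
\begin{equation}\label{eq:traces}
\tr A^s=\sum_X|\mu(X)|\,\lambda(X)^s,\qquad
\tr(A^sJ)=\sum_X\mu(X)\,\lambda(X)^s .
\end{equation}
The power sums of orders $s\ge1$ determine a finite multiset of nonzero complex numbers. So the number of nonzero eigenvalues of $A$, counted with algebraic multiplicity, is the right side of \eqref{eq:plain}. On the other hand $FC\ge F$ and $\cZ$ is upward closed, so $A$ maps $W$ into $U$. The number of nonzero eigenvalues is therefore at most $\dim U=|\cC|$. This proves \eqref{eq:plain}.

Now suppose that $\cZ=-\cZ$. Since $JT_F=T_{-F}J$, the operator $A$ commutes with $J$. It therefore maps $W_\varepsilon$ into $U_\varepsilon$. No chamber equals its negative, so $\dim U_\varepsilon=|\cC|/2$. By \eqref{eq:traces},
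\[
\tr\big(A^s|_{W_\varepsilon}\big)=\tfrac12\tr A^s+\tfrac\varepsilon2\tr(A^sJ)
=\sum_{X:\ \sgn\mu(X)=\varepsilon}|\mu(X)|\,\lambda(X)^s .
\]
Thus the sum in \eqref{eq:sym} is the number of nonzero eigenvalues of $A$ on $W_\varepsilon$. Since $A$ acts as zero on $W_\varepsilon/U_\varepsilon$, it has the same number of nonzero eigenvalues on $U_\varepsilon$. That number is at most $\dim U_\varepsilon-\dim(U_\varepsilon\cap\ker A)$.
\end{proof}

\begin{theorem}[Discrete waist inequality]\label{thm:waist}
Let $1\le d<n$, and let $\cA$ be a nonempty finite set of linear hyperplanes in $\R^n$. If $G:S^{n-1}\to\R^d$ is continuous and odd, then at least $N_d(\cA)$ chambers contain a zero of $G$ in their closure.
\end{theorem}

\begin{proof}
Let $\cZ$ consist of the faces whose closure contains a zero of $G$. This family is upward closed, and $\cZ=-\cZ$. Let $X$ be a flat of dimension at least $d+1$. By the Borsuk--Ulam theorem, a continuous odd map from the sphere $X\cap S^{n-1}$ to $\R^d$ has a zero. Hence $\lambda(X)>0$. Apply \eqref{eq:sym} with $\varepsilon=(-1)^{n-d-1}$. By Lemma~\ref{lem:std}(i), the sum there includes all flats of dimensions $d+1,d+3,\dots$, so $|\cC|\ge N_d(\cA)$.
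\end{proof}

The bound is sharp for every $\cA$ and every $d$. Indeed, suppose that a subspace $K$ satisfies $\dim(K\cap X)=\max(\dim X-d,0)$ for all flats $X$. Then $K\setminus\{0\}$ meets exactly $N_d(\cA)$ closed chambers \cite[Section~3]{KVZ}. The kernel of almost every linear map $\R^n\to\R^d$ is such a subspace.

\section{From chambers back to erasures}\label{sec:erasures}
Let $\cB_n$ be the arrangement of the hyperplanes $v_i=0$ and $v_i=\pm v_j$ for $i\neq j$. We use its standard description; see, for example, \cite{KVZ}.
\begin{itemize}
\item The faces of dimension $r\ge1$ are the relatively open cones generated by the chains $y_1\prec\dots\prec y_r$ of nonzero views. The order $\le$ is inclusion of chains. In particular, the chambers are the $2^nn!$ maximal chains.
\item The flats of dimension $r$ are the spans of $r$ nonzero views with disjoint supports. With these views as a basis, the faces inside the flat are those of $\cB_r$.
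\item $\sum_j a_j(\cB_n)\,t^j=(t+1)(t+3)\cdots(t+2n-1)$.
\end{itemize}
The last formula says that $a_j(\cB_n)/(2^nn!)=\Pr[\beta_1+\dots+\beta_n=j]$. Since $\beta_1$ is a fair bit, twice this probability is $\Pr[\beta_2+\dots+\beta_n\in\{j-1,j\}]$. Summing over $j=d+1,d+3,\dots$ gives
\begin{equation}\label{eq:Nd}
\frac{N_d(\cB_n)}{2^nn!}=1-q_{n,d}.
\end{equation}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main}]
Extend $G$ to $\R^n$ linearly on each closed chamber. The extension is continuous, odd and positively homogeneous. The closed cone of a chain $y_1\prec\dots\prec y_r$ contains a zero of unit length if and only if $0\in\conv\{G(y_1),\dots,G(y_r)\}$. By Theorem~\ref{thm:waist} and \eqref{eq:Nd}, the players fail to agree on at least a $1-q_{n,d}$ fraction of the maximal chains.
\end{proof}

When $d\ge n$ the bound $\Agr(G)\le q_{n,d}=1$ is trivial. Generic linear rules still attain it, because their outputs along a chain are linearly independent. We use both facts below.

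\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Given $\xi=(\xi_1,\dots,\xi_n)$, define a rule $G_\xi$ as follows. Set $G_\xi(0)=0$. If $y$ has support $\{i_1,\dots,i_j\}$, set
\[
G_\xi(y)=S_j(y_{i_1}\xi_{i_1},\dots,y_{i_j}\xi_{i_j}).
\]
This rule is well defined and odd. Take the random chain $(z^{(j)})$ independent of $\xi$. By the invariance of the law of $\xi$, the sequences $(G_\xi(z^{(j)}))_{j\le n}$ and $(S_j(\xi_1,\dots,\xi_j))_{j\le n}$ have the same law. The probability in the theorem is therefore $1-\E\,\Agr(G_\xi)\ge1-q_{n,d}$.

For partial sums of i.i.d.\ vectors with a density in $\R^d$, the rule $G_\xi$ is linear and almost surely generic. So equality holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $b_j=z(jp)-z((j-1)p)$, so that $I=\{j:b_j\ne0\}$. If $1\notin I$, the first player outputs $0$ and there is no agreement.

Otherwise condition on $I=\{j_1<\dots<j_m\}$, where $j_1=1$. The conditional law of $(b_{j_1},\dots,b_{j_m})$ is invariant under permutations and sign changes. Player $j_r$ outputs $G_{j_r}(b_{j_1}+\dots+b_{j_r})$, which is an odd permutation-invariant function of the first $r$ of these blocks. By Theorem~\ref{thm:stat}, players $j_1,\dots,j_m$ agree with conditional probability at most $q_{m,d}$.

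Suppose now that all players use one generic linear rule $L$. Then each player outside $I$ repeats an earlier output. The blocks are nonzero and have disjoint supports, so $y\mapsto L(y_1b_{j_1}+\dots+y_mb_{j_m})$ is a generic linear rule on $\R^m$. By the preceding proof, the conditional probability of agreement is exactly $q_{m,d}$. Finally, $\Pr[I\ne[k]]\le k(1-p)^n$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
\textbf{Part (a).} Ky Fan's lemma \cite{Fan} states that, for any labeling of the nonzero views in $\{-1,0,1\}^r$ satisfying the hypotheses of (a), the labels of some maximal chain have $\alt=r$.

Let $\cZ$ consist of the faces of $\cB_n$ whose chains carry labels with $\alt\ge d+1$. This family is upward closed, and $\cZ=-\cZ$. Fan's lemma, applied inside a flat $X$, gives $\lambda(X)>0$ whenever $\dim X\ge d+1$. Now \eqref{eq:sym} with $\varepsilon=(-1)^{n-d-1}$, together with \eqref{eq:Nd}, yields $\Pr[\alt\Lambda\ge d+1]\ge1-q_{n,d}$.

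\medskip
\noindent\textbf{Part (b).} Condition on $x$. Then $\ell$ becomes a function on the nonempty sets $S\subseteq[n]$ with $\ell(S)\in S$. We use the arrangement of the hyperplanes $v_i=v_j$. Its faces are the chains of nonempty sets ending in $[n]$, ordered by inclusion of chains. Its flats of dimension $r$ are the partitions of $[n]$ into $r$ blocks, and $\sum_ja_jt^j=t(t+1)\cdots(t+n-1)$; see \cite{Stanley}.

Let $\cZ$ consist of the chains that carry at least $d+1$ different labels. Consider a flat $X$ with blocks $B_1,\dots,B_r$, where $r\ge d+1$. Color each nonempty $R\subseteq[r]$ by the index of the block that contains $\ell(\bigcup_{i\in R}B_i)$. This color belongs to $R$. By Sperner's lemma, some maximal chain of subsets of $[r]$ receives all $r$ colors. Hence $\lambda(X)>0$, and \eqref{eq:plain} gives
\[
\Pr\big[|\Lambda|\ge d+1\big]\ \ge\ \frac1{n!}\sum_{j\ge d+1}a_j\ =\ \Pr[\gamma_2+\dots+\gamma_n\ge d].
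\]

\medskip
\noindent\textbf{Equality.} The index $i(z^{(j)})$ increases exactly when the $j$th revealed index is a record. In a uniform random order these events are independent, with probabilities $1/j$. This gives equality in (b).

The labeling $\ell(y)=y_{i(y)}i(y)$ satisfies the hypotheses of (a). Its absolute value is nondecreasing along the chain, so $\alt\Lambda$ is one more than the number of sign changes. Each record brings a fresh fair sign. The sign changes therefore occur independently, with probabilities $1/(2j)$ for $j=2,\dots,n$.
\end{proof}

\appendix
\section*{Appendix A}
We prove the statements about equality in Theorem~\ref{thm:main}. Work in $\cB_n$, and let $\cZ$ consist of the faces $y_1\prec\dots\prec y_r$ with $0\in\conv\{G(y_1),\dots,G(y_r)\}$. Keep the notation of Section~\ref{sec:waist}, with $\varepsilon=(-1)^{n-d-1}$.

By the proof of Theorem~\ref{thm:waist} and upward closure, every flat of dimension at least $d+1$ is spanned by some member of $\cZ$, and also by its negative. Property $(*)$ says that each flat of dimension $d+1$ is spanned by exactly two members of $\cZ$. By \eqref{eq:Nd}, we must show that this is equivalent to $|\cC|=N_d(\cB_n)$.

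\paragraph{Generic linear rules have property $(*)$.}
A generic $L$ is injective on every flat of dimension at most $d$. So its kernel meets a flat $X$ of dimension $d+1$ in a line, and this line lies in no smaller flat. The two halves of the line lie in two opposite faces spanning $X$. They meet the closure of no other such face.

\paragraph{Equality implies $(*)$.}
Suppose that $(*)$ fails, and let $r$ be the least dimension of a member of $\cZ$. Then $1\le r\le d+1$. We show that $|\cC|>N_d(\cB_n)$.

If $r\le d-1$, some flat of dimension $d-1$ has $\lambda>0$. It contributes an extra positive term to \eqref{eq:sym}, and we are done. In the remaining cases it suffices, again by \eqref{eq:sym}, to find a nonzero vector in $U_\varepsilon\cap\ker A$.

Let $X$ be a flat of dimension $r$, and put $s=n-r$. Choose flats $X=X_0\subset X_1\subset\dots\subset X_s=\R^n$ with $\dim X_i=r+i$. For $1\le i\le s$, choose a face $E_i$ spanning $X_i$. For each $F\in\cZ$ spanning $X$, define
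\[
v_F=\sum_{\sigma\in\{-1,1\}^s}\sigma_1\cdots\sigma_s\,\big[F(\sigma_1E_1)\cdots(\sigma_sE_s)\big].
\]
At a hyperplane that contains $X_{i-1}$ but not $X_i$, the sign of the displayed chamber is that of $\sigma_iE_i$. So the $2^s$ chambers are distinct, and $v_F\ne0$. They all lie above $F$, so $v_F\in U$. A chamber lies above at most one face spanning $X$, so different $v_F$ have disjoint supports. Replacing $\sigma$ with $-\sigma$ shows that
\begin{equation}\label{eq:J}
Jv_F=(-1)^{n-r}v_{-F}.
\end{equation}

We claim that $Av_F$ does not depend on $F$. Let $E\in\cZ$. If $E\subseteq X$, then $E$ spans $X$ by the minimality of $r$. Hence $EF=E$ and $T_Ev_F=v_E$. Otherwise let $i\ge1$ be least with $E\subseteq X_i$. The face $EF(\sigma_1E_1)\cdots(\sigma_{i-1}E_{i-1})$ then spans $X_i$, so multiplying it on the right by $\pm E_i$ does not change it. The terms with $\sigma_i=1$ and $\sigma_i=-1$ cancel, and $T_Ev_F=0$. This proves the claim.

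\medskip
\noindent\textbf{Case $r=d$.} Choose $F\in\cZ$ of dimension $d$, let $X$ be its span, and put $w=v_F-v_{-F}$.

\medskip
\noindent\textbf{Case $r=d+1$.} Since $(*)$ fails, some flat $X$ of dimension $d+1$ is spanned by faces $F,F'\in\cZ$ with $F'\ne\pm F$. Put $w=v_F+v_{-F}-v_{F'}-v_{-F'}$.

\medskip
In both cases $0\ne w\in U$. The claim gives $Aw=0$, and \eqref{eq:J} gives $Jw=\varepsilon w$. This is the required vector.

\paragraph{Property $(*)$ implies equality.}
Assume $(*)$. First, no member $F$ of $\cZ$ has dimension at most $d$. Such an $F$ would lie in a flat of dimension $d+1$, below at least two faces spanning that flat. The face $-F$ would lie below two others, contradicting $(*)$.

A \emph{wall} of a flat $X$ is a flat of codimension one in $X$. For $\dim X\ge d+1$, define a graph $\Gamma_X$ as follows.
\begin{itemize}
\item The vertices are the members of $\cZ$ that span $X$.
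\item The edges are the members of $\cZ$ that span a wall of $X$. That wall is the \emph{label} of the edge.
\item An edge joins the two faces above it that span $X$. They lie on opposite sides of its label, and both belong to $\cZ$.
\end{itemize}
If $\dim X=d+1$, then $\Gamma_X$ has two vertices and no edges. If $\dim X\ge d+2$, the edges labeled $H$ are the vertices of $\Gamma_H$.

For a set $\cH$ of walls of $X$, let $\Gamma_X-\cH$ be the graph obtained by deleting the edges with labels in $\cH$. Let $c(X,\cH)$ be its number of components. Then $|\cC|=c(\R^n,\cB_n)$. We bound this number in three steps.

\medskip
\noindent\textbf{Step 1: deletion and restriction.} Let $E\in\cZ$ be a face of codimension two in $X$. The faces of $X$ strictly above $E$ are arranged like the rays and sectors cut out by lines through the origin in a plane. They all belong to $\cZ$. So they form a cycle in $\Gamma_X$, which has exactly two edges for each wall containing $E$. We call it the cycle around $E$.

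Let $\dim X\ge d+2$ and $H\in\cH$. Fix a positive side of $H$ in $X$, and write $F^+,F^-$ for the endpoints of an edge $F$ labeled $H$. Suppose that $F$ and $F'$ are joined by an edge $E$ of $\Gamma_H-\cH^H$. Then no wall in $\cH$ other than $H$ contains $E$. Removing $F$ and $F'$ from the cycle around $E$ therefore leaves two paths in $\Gamma_X-\cH$, one from $F^+$ to $F'^+$ and one from $F^-$ to $F'^-$. This proves:
\begin{itemize}
\item[(P)] As $F$ ranges over the vertices of one component of $\Gamma_H-\cH^H$, the vertices $F^+$ stay in one component of $\Gamma_X-\cH$, and so do the vertices $F^-$.
\end{itemize}
Now restore the edges labeled $H$, one component of $\Gamma_H-\cH^H$ at a time. By (P), each step lowers the number of components by at most one. Hence
\begin{equation}\label{eq:dr}
c(X,\cH)\le c(X,\cH\setminus\{H\})+c(H,\cH^H).
\end{equation}

\medskip
\noindent\textbf{Step 2: $\Gamma_X$ is a cycle if $\dim X=d+2$, and is connected if $\dim X>d+2$.}
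Let $\dim X=d+2$, and consider a vertex $y_1\prec\dots\prec y_{d+2}$. The polytope
\[
Q=\Big\{t\in[0,\infty)^{d+2}:\ \sum_it_i=1,\ \sum_it_iG(y_i)=0\Big\}
\]
is nonempty, and each of its points has at most one zero coordinate. By Carath\'eodory's theorem, some point has exactly one, say $t_m=0$. The vectors $G(y_i)$ with $i\ne m$ are affinely independent, since otherwise a second coordinate could be made zero. So the two equations define a line parametrized by $t_m$, and $Q$ is a segment of positive length. Only its two endpoints have a zero coordinate, and these zeros are in different positions. Thus every vertex of $\Gamma_X$ has degree two, and every component is a cycle.

By $(*)$, each wall labels exactly two edges, and they are negatives of each other. A cycle crosses each wall an even number of times. So a component that contains an edge $F$ also contains $-F$, and it is therefore equal to its own negative. It then joins a vertex to the opposite vertex, so it crosses every wall. It follows that it contains every edge. Hence $\Gamma_X$ is a single cycle.

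Now let $\dim X>d+2$, and argue by induction on the dimension. For each wall $H$ the graph $\Gamma_H$ is connected. By (P) with $\cH=\{H\}$, all edges labeled $H$ lie in one component of $\Gamma_X$. For two different walls $H$ and $H'$, the flat $H\cap H'$ has dimension at least $d+1$, so some $E\in\cZ$ spans it. The cycle around $E$ has edges with both labels. Thus all edges lie in one component. By Carath\'eodory's theorem every vertex lies on an edge, so $\Gamma_X$ is connected.

\medskip
\noindent\textbf{Step 3: counting.} Regard a nonempty set $\cH$ of walls of $X$ as an arrangement in $X$. We show by induction on $|\cH|$ that
\[
c(X,\cH)\le N_d(\cH)\qquad\text{whenever }\dim X\ge d+1 .
\]
If $\dim X=d+1$, both sides equal $2$. So let $\dim X\ge d+2$.

Suppose first that $\cH=\{H\}$, so that $N_d(\cH)=2$. If $\dim X=d+2$, we are deleting two edges from a cycle, which leaves two components. If $\dim X>d+2$, then \eqref{eq:dr} and Step~2 give $c(X,\cH)\le1+1$.

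If $|\cH|\ge2$, pick $H\in\cH$. Both $\cH\setminus\{H\}$ and $\cH^H$ are nonempty and have fewer members than $\cH$. By \eqref{eq:dr}, the induction hypothesis and Lemma~\ref{lem:std}(iii),
\[
c(X,\cH)\le N_d(\cH\setminus\{H\})+N_d(\cH^H)=N_d(\cH).
\]

Taking $X=\R^n$ and $\cH=\cB_n$ gives $|\cC|\le N_d(\cB_n)$. Theorem~\ref{thm:waist} gives the reverse inequality. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
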